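\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\anc}{\mathsf{anc}}
\newcommand{\nm}{\mathsf{name}}
\newcommand{\build}{\mathsf{build}}
\newcommand{\update}{\mathsf{update}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\ter}{\mathsf{ter}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\lab}{\mathsf{lab}}
\newcommand{\kl}{\mathsf{k}}
\newcommand{\gl}{\mathsf{g}}

\title{Excluding One Finite Group Gives Single-Exponential Rabin Determinization of Elevator Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

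\begin{abstract}
An elevator automaton is a B\"uchi automaton whose strongly connected components are all deterministic or inherently weak. The known determinization constructions pay a factor $m!$ for a deterministic accepting component with $m$ states. We ask which components make this factor necessary, and find that the answer depends on the permutation groups that words induce on sets of their states. Suppose that no set of more than $d$ states in such a component can be permuted in all possible ways. Then an $n$-state elevator automaton has an equivalent deterministic Rabin automaton with $(O(d))^n$ states and Rabin pairs. For $n>d$, the bound on states is optimal up to the constant in the base, even with Emerson-Lei acceptance. Hence, excluding any fixed finite group from these components lowers the worst-case cost from $2^{\Theta(n\log n)}$ to $2^{\Theta(n)}$, and $9^n$ states suffice if they are counter-free. The saving is impossible for parity acceptance, and also when one nondeterministic accepting component is allowed, even a counter-free one.
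\end{abstract}

\section{Introduction}

Nondeterministic B\"uchi automata (NBAs) are a standard representation of $\omega$-regular properties, and several verification and synthesis procedures begin by making them deterministic. For an NBA with $n$ states this costs $2^{\Theta(n\log n)}$ states in the worst case~\cite{Safra,Schewe,CZ,Yan}, against $2^n$ on finite words. It is therefore useful to know which parts of an automaton are responsible for the difference.

Li, Turrini, Feng, Vardi and Zhang~\cite{LTFVZ} gave a first answer by determinizing each strongly connected component (SCC) separately. In their construction an SCC with $m$ states contributes a factor of at most $3^m$ if it is inherently weak, $3\cdot m!$ if it is a deterministic accepting component (DAC), and $2\cdot(m!)^2$ if it is a nondeterministic accepting component (NAC). Automata without NACs are called \emph{elevator automata}~\cite{HLS}. They include the semi-deterministic automata and are reported to cover most NBAs arising in applications~\cite{AHLLM}.

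The factor $m!$ for a DAC is puzzling. Runs inside a DAC do not branch, and elevator automata can be complemented with $O(4^n)$ states~\cite{HLLST}. The factor arises because the construction stores the order in which the current runs arrived, so that each run that stays is eventually identified by a fixed number. This order is stored whatever the transitions of the DAC are. In this paper we ask: \emph{which property of the transitions of a DAC makes the factorial necessary?}

The property turns out to be algebraic. The words that map a set $X$ of states of a DAC onto itself induce a permutation group on $X$. We call these the \emph{groups} of the DAC. Its \emph{symmetric degree} is the size of a largest $X$ whose group is the full symmetric group. Whatever the size of the DAC, the degree is $1$ if the DAC is counter-free, at most $2$ if its groups are abelian, and at most $4$ if they are solvable.

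\paragraph*{\bf Contributions.}
First, we give a construction for DACs that replaces the order of arrival by a generalized search tree. It turns an $n$-state elevator automaton whose DACs have symmetric degree at most $d$ into a deterministic Rabin automaton with $(O(d))^n$ states and pairs, and with at most $9^n$ states if $d=1$ (cf.\ Theorem~\ref{thm:upper}). To our knowledge, the best earlier bound was factorial even for counter-free semi-deterministic automata~\cite{EKRS,HSD,LTFVZ}.
Second, we prove a lower bound that can be evaluated on any deterministic transition structure and holds for deterministic Emerson-Lei automata (cf.\ Theorem~\ref{thm:lower}).
Third, we combine the two into a classification. For every subgroup-closed class of finite groups other than the class of all of them, elevator automata with groups in that class cost $(\Theta(d))^n$ states in the worst case, where $\Sym_d$ is the largest symmetric group in the class and $n>d$ (cf.\ Theorem~\ref{thm:class}).
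Finally, we show that the phenomenon is specific to DACs: a single counter-free NAC can force $2^{\Omega(n\log n)}$ states, even if it is deterministic when read backwards (cf.\ Theorem~\ref{thm:nac}).

The main text explains the ideas, and Appendix~\ref{app} contains the complete proofs.

\section{Preliminaries}

An NBA over a finite alphabet $\Sigma$ is a tuple $\A=(Q,\iota,\delta,F)$ with initial state $\iota$, transitions $\delta\subseteq Q\times\Sigma\times Q$ and accepting transitions $F\subseteq\delta$. It need not be complete. It accepts $w=w[0]w[1]\cdots$ if some run on $w$ takes transitions of $F$ infinitely often. We write $S_\ell$ for the set of states reached after $\ell$ letters of $w$, and we fix a total order on $Q$.

A \emph{deterministic Emerson-Lei automaton} (DELA) has sets of colors on its transitions. Its acceptance formula is a positive Boolean combination of atoms $\Fin(c)$ and $\Inf(c)$, which say that color $c$ occurs finitely or infinitely often. It is a \emph{deterministic Rabin automaton} (DRA) if the formula is a disjunction of \emph{pairs} $\Fin(b)\land\Inf(g)$. Our lower bounds use only that acceptance depends on the set of transitions taken infinitely often.

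We use the classification of~\cite{LTFVZ}. A (maximal) SCC is \emph{inherently weak} (an IWC) if all of its cycles contain an accepting transition or none does. Any other SCC is a DAC if each of its states has at most one successor inside the SCC on each letter, and a NAC otherwise. An NBA is \emph{semi-deterministic} if it behaves deterministically after its first accepting transition. An SCC is \emph{counter-free} if each of its states that has a loop labelled $u^t$, with $t\ge1$, also has a loop labelled $u$. An NBA is counter-free if all its SCCs are.

A \emph{deterministic structure} is a finite nonempty set $D$ on which every letter $a$ acts as a partial function $q\mapsto q\cdot a$. The action extends to words, and to sets by taking images. A DAC with its internal transitions is such a structure.

\begin{definition}
Let $D$ be a deterministic structure. For $X\subseteq D$, let $G(X)$ be the group of permutations of $X$ induced by the words $u$ with $X\cdot u=X$. The groups $G(X)$ are the \emph{groups of $D$}. The \emph{symmetric degree} of $D$ is
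\[
d(D)=\max\{\,|X| : X\subseteq D,\ G(X)=\Sym(X)\,\}.
\]
The groups of an elevator automaton are those of its DACs.
\end{definition}

Thus $d(D)=1$ exactly when no word exchanges two states of $D$, which is the case for counter-free DACs. We write $\Sym_k$ for the symmetric group on $k$ points and $\Cat(k)=\frac1{k+1}\binom{2k}{k}\le4^k$ for the Catalan numbers. Logarithms are binary.

For the IWCs we use the breakpoint construction~\cite{MH} in the following form.

\begin{proposition}[{\cite[Lemma~1]{LTFVZ}}]\label{prop:iwc}
Let $W$ be the union of the IWCs of $\A$. There is a deterministic rule that maintains, along $w$, a pair $(P_\ell,O_\ell)$ with $P_\ell=S_\ell\cap W$, chosen among at most $3^{|W|}$ pairs. It computes the next pair and a color in $\{1,2\}$ from the current pair, $w[\ell]$ and $S_{\ell+1}$. Some accepting run on $w$ eventually stays in an IWC if and only if color $1$ occurs finitely often.
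\end{proposition}

\section{Determinization Algorithm of DACs}\label{sec:dac}

In this section we fix a DAC $D$ with $m$ states and symmetric degree $d$. Our aim is to give every run that stays in $D$ a name that eventually stops changing. One Rabin pair per name then decides acceptance. We obtain names from the relative position of runs, which the transitions preserve at no cost in memory.

\subsection{Pivot Forests}

A \emph{tuple} is a finite, possibly empty, sequence of pairwise distinct states of $D$. Words act on tuples entrywise. For tuples $x,y$ we write $x\approx y$ if $x\cdot u=y$ and $y\cdot u'=x$ for some words $u,u'$. The equivalence class $[x]$ is the \emph{type} of $x$. Two properties are immediate.
\begin{description}
\item[(T1)] The relation $x\approx y$ is preserved if the same positions are deleted from, or permuted in, both tuples.
\item[(T2)] If tuples $x_\ell$ satisfy $x_{\ell+1}=x_\ell\cdot w[\ell]$ for all large $\ell$, then $[x_\ell]$ is eventually constant.
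\end{description}
For a tuple $x$ and a set $C$ of states not in $x$, the \emph{$x$-classes} of $C$ are the classes of the equivalence that relates $q$ and $q'$ when $xq\approx xq'$. The type of the class of $q$ is $[xq]$.

\begin{definition}
A \emph{pivot forest} on $C$ over $x$ has one tree for each $x$-class $K$ of $C$. The root of this tree is some $p\in K$, and its subtrees form a pivot forest on $K\setminus\{p\}$ over $xp$. If $x$ is not mentioned, it is the empty tuple $\varepsilon$. A \emph{marked forest} is a pivot forest on a subset of $D$ in which some non-root nodes are marked.
\end{definition}

For a node $p$ of a pivot forest, let $\anc(p)$ be the tuple of its proper ancestors from the root downwards, and let $K(p)$ be the set of nodes in its subtree. Its \emph{name} is $\nm(p)=[\anc(p)\,p]$. By definition, $\anc(p)\,q$ has type $\nm(p)$ for every $q\in K(p)$. Siblings have different names, as do roots, so by (T1) all nodes of a forest have different names. The \emph{block} $O(p)\subseteq K(p)$ consists of $p$ and the blocks of its marked children.

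As a running example, take the \emph{line} $L_m$ with states $1,\dots,m$. For each ordered pair $(i,j)$ with $|i-j|=1$, it has a letter that sends $i$ to $j$, is undefined on $j$, and fixes the other states. All words act as strictly increasing partial maps, so $L_m$ is counter-free. Two tuples are equivalent exactly when their entries are in the same relative order. The pivot forests of $L_m$ are therefore the binary search trees. On $m$ states there are $\Cat(m)$ of them, compared with $m!$ orders of arrival.

\subsection{Successor Computation on Pivot Forests}

At level $\ell$ we keep a marked forest $\Phi_\ell$ on $S_\ell\cap D$. At level $0$ this set has at most one element, so there is only one choice. When the run at a node disappears, we must select a new root for its class, and the selection has to reach a run that stays forever if the class has one. The block of the node serves as a breakpoint set for this purpose.

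The auxiliary procedure $\build(x,K,O)$ takes an $x$-class $K$ and a nonempty set $O\subseteq K$. It returns a tree with root $p=\min O$. For each $xp$-class $K'$ of $K\setminus\{p\}$, it attaches $\build(xp,K',K'\cap O)$ with its root marked if $K'\cap O\ne\emptyset$, and $\build(xp,K',K')$ with its root unmarked otherwise. By induction, the block of $p$ is exactly $O$.

Let $a=w[\ell]$. For a node $p$ of $\Phi_\ell$, let $y$ consist of $\anc(p)$ followed by an enumeration of $O(p)$. We call $p$ \emph{intact} if $y\cdot a$ is defined, is a tuple, and satisfies $y\cdot a\approx y$. By (T1), the choice of enumeration is irrelevant.

The procedure $\update(x,C,N)$ takes a set $N$ of siblings (or roots) of $\Phi_\ell$ and returns a forest on $C$ over $x$. For each $x$-class $K$ of $C$, it looks for the node $p\in N$ whose name is the type of $K$, and creates a tree as follows.
\begin{enumerate}
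\item If there is no such $p$, or if $(O(p)\cdot a)\cap K=\emptyset$, the tree is $\build(x,K,K)$, with unmarked root.
\item Otherwise, if $p$ is not intact, the tree is $\build(x,K,(O(p)\cdot a)\cap K)$, with unmarked root.
\item Otherwise we say that $p$ is \emph{kept}. The root is $p'=p\cdot a$, and it is marked if and only if $p$ is. Its subtrees are $\update(xp',K\setminus\{p'\},N')$, where $N'$ is the set of children of $p$.
\end{enumerate}
We set $\Phi_{\ell+1}=\update(\varepsilon,S_{\ell+1}\cap D,N_0)$, where $N_0$ is the set of roots of $\Phi_\ell$. Appendix~\ref{app:lemma} checks that $p'\in K$ in case~3, so a kept node retains its name.

Each name $\tau$ that occurs in some pivot forest has two colors. A step emits $\bad_\tau$ unless a node named $\tau$ is kept. It emits $\good_\tau$ if a node $p$ named $\tau$ is kept and $(p,a,p\cdot a)\in F$.

For instance, in $L_4$ consider the unmarked tree with root $2$, children $1$ and $3$, and $4$ below $3$. Add a letter that is undefined on $3$ and fixes the other states, and suppose that a new run enters at $3$ whenever it is read. On its first occurrence, nodes $2$ and $1$ are kept, and case~1 rebuilds the class $\{3,4\}$ with root $3$ and block $\{3,4\}$. On its second occurrence, case~2 shrinks this block to $\{4\}$ and makes $4$ the root of the class. On all further occurrences, node $4$ is kept.

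\begin{lemma}\label{lem:dac}
(1) Some accepting run on $w$ eventually stays in $D$ if and only if, for some name $\tau$, the color $\bad_\tau$ occurs finitely often and $\good_\tau$ occurs infinitely often.
(2) The number of marked forests and the number of names are both at most $(2^{16}d)^m$. If $d=1$, both are at most $9^m$.
\end{lemma}

For (1), we follow a run $\rho$ down the forest. Once the nodes above some depth have settled, the type of $\rho$ over them settles by (T2). The block of the corresponding class is then refilled at most once more, so it eventually follows a fixed set of runs. By (T2) again, its root is eventually always kept. This continues until the root is $\rho$ itself.

Statement (2) is the central step. The pairs consisting of the ancestors and the subtree of a node form a \emph{partial concept class} in the sense of Alon, Hanneke, Holzman and Moran~\cite{AHHM}. If this class shattered $d+2$ states, then words would induce all permutations on $d+1$ of them. Its VC dimension is therefore at most $d+1$. By an argument of~\cite{AHHM}, among $t\ge2d$ candidate states one can then separate the ancestors of a node from its subtree using $O(d\log^2(t/d))$ bits. We describe a forest by cutting its heavy paths repeatedly in this way. Only $O(m/t)$ cuts are made at scale $t$, so the scales above a constant multiple of $d$ cost $O(m)$ bits in total. The remaining pieces cost $\log d+O(1)$ bits per node.

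\section{Determinization of Elevator Automata to DRAs}

Let $\A$ be an elevator automaton with DACs $D^1,\dots,D^r$. We combine the components as in~\cite{LTFVZ}, with the construction of Section~\ref{sec:dac} for the DACs.

\paragraph*{\bf Macrostates and transitions.}
A macrostate consists of a pair from Proposition~\ref{prop:iwc} and a marked forest for each DAC. It determines $S_\ell$, and hence $S_{\ell+1}$ once the letter is known. Each component is updated by its own rule, starting from its value at level $0$.

\paragraph*{\bf Acceptance formula.}
Different components use disjoint sets of colors. The formula is the disjunction of $\Fin(1)\land\Inf(2)$ and of the pairs $\Fin(\bad_\tau)\land\Inf(\good_\tau)$ for all names $\tau$ of all DACs.

\begin{theorem}\label{thm:upper}
Let $\A$ be an elevator automaton with $n$ states whose DACs have symmetric degree at most $d$, where $d\ge1$. Put $c_i=9$ if $d(D^i)=1$, and $c_i=2^{16}d(D^i)$ otherwise.
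(1) The constructed DRA is equivalent to $\A$.
(2) It has at most $3^{|W|}\prod_i c_i^{|D^i|}$ states and $1+\sum_i c_i^{|D^i|}$ pairs. In particular, it has at most $(2^{16}d)^n$ states, and at most $9^n$ if $d=1$.
(3) It can be computed in time polynomial in $|\Sigma|$ and $(2d)^n$.
\end{theorem}

The algorithm does not need to know $d$. The constant $2^{16}$ comes from the counting argument and has not been optimized.

\section{Lower Bounds for DELAs}

We now show that the dependence on the groups cannot be removed, whatever acceptance formula is used.

\subsection{Lower Bounds for DACs}

The \emph{test automaton} $\T_D$ of a deterministic structure $D$ is defined as follows. For each $p\in D$ add two letters. The letter $\kl_p$ is undefined on $p$ and fixes all other states, and the letter $\gl_p$ fixes all states. The accepting transitions are the loops $(p,\gl_p,p)$. Add an initial state $\iota$ that, on every letter, has a loop and a transition to every state of $D$. The result is semi-deterministic. Since the new letters act as partial identities, they change neither the types nor the groups of $D$.

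For $T\subseteq D$, the \emph{classes over $T$} are the $x$-classes of $D\setminus T$, for any enumeration $x$ of $T$. Define
\[
\lambda(D)=1,\qquad
\lambda(T)=\max_{K\text{ class over }T}\ \sum_{p\in K}\lambda(T\cup\{p\})\quad\text{for }T\ne D.
\]

\begin{theorem}\label{thm:lower}
For every deterministic structure $D$, every DELA equivalent to $\T_D$ has at least $\lambda(\emptyset)$ states.
\end{theorem}

The idea is to protect the runs in $T$ and one further run in $K$, and to drive the DELA into a region that it cannot leave while these runs survive. There its state must determine the position of the further run. Otherwise, two loops that protect different runs could be alternated, which destroys both runs without changing the set of transitions used.

\begin{corollary}\label{cor:lower}
Let $m\ge2$.
(1) The counter-free automaton $\T_{L_m}$ requires $\Cat(m)$ DELA states.
(2) For positive integers $m_1,\dots,m_r$ with sum $m$ and maximum $d$, there is a semi-deterministic automaton with $m+1$ states that requires $\prod_i m_i!$ DELA states and whose groups all embed in $\Sym_d$. It can be chosen to have DACs of sizes $m_1,\dots,m_r$, or to have a single DAC.
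\end{corollary}

The first choice in (2) shows that the product of factorials in~\cite[Theorem~1]{LTFVZ} is necessary for DELAs if only the sizes of the DACs are known. Together with Theorem~\ref{thm:upper}, the corollary also gives our main result.

\begin{theorem}\label{thm:class}
Let $\cH$ be a nonempty class of finite groups closed under isomorphism and subgroups. For $n\ge3$, let $f(n)$ be the least number such that every $n$-state elevator automaton with all groups in $\cH$ has an equivalent DRA with at most $f(n)$ states.
\begin{enumerate}
\item[(1)] If $\cH$ contains every finite group, then $f(n)\ge(n-1)!$.
\item[(2)] Otherwise there is a largest $d$ with $\Sym_d\in\cH$, and for $n>d$,
\[
\max\{\Cat(n-1),\,(d/11)^n\}\ \le\ f(n)\ \le\ (2^{16}d)^n .
\]
If $d=1$, then $f(n)\le9^n$.
\end{enumerate}
The same bounds hold with DELAs in place of DRAs, and also if the inputs are restricted to semi-deterministic automata with one DAC.
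\end{theorem}

To exclude a nontrivial finite group $H$, take for $\cH$ the finite groups with no subgroup isomorphic to $H$. Then $d<|H|$ by Cayley's theorem, so $f(n)=2^{\Theta(n)}$.

\paragraph*{\bf Parity acceptance.}
Theorem~\ref{thm:upper} has no analogue for parity automata. On the letters $\kl_p$ and $\gl_p$ alone, $\T_{L_m}$ accepts when, for some $p$, the letter $\kl_p$ occurs finitely often and $\gl_p$ infinitely often. This is the Rabin condition with $m$ independent pairs, for which deterministic parity automata are known to need $m!$ states~\cite{Loding,CCF}. The construction of~\cite{LTFVZ} also produces at least $m!$ macrostates on $\T_{L_m}$, because $\kl_p$ moves $p$ to the end of the order of arrival. Ours produces at most $3\cdot9^m$.

\subsection{A Lower Bound for NACs}

In a NAC, the absence of counters does not prevent a factorial cost.

\begin{theorem}\label{thm:nac}
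For every $k\ge2$ there is a counter-free NBA with $2k+1$ states that requires $k!$ DELA states. It consists of an initial state and one NAC, inside which every state has at most one predecessor on each letter.
\end{theorem}

In this automaton a letter makes copies of $k$ runs and arranges the copies by a permutation, and the next letter selects one copy. The originals are never permuted, yet the DELA has to remember the whole arrangement.

\section{Related Work}

The closest work is that of Li et al.~\cite{LTFVZ}, from which we take the classification of SCCs, the treatment of IWCs and the product of the components. Factorial constructions for semi-deterministic automata were given earlier by Esparza et al.~\cite{EKRS} and by Hausmann et al.~\cite{HSD}. All three order the runs in the deterministic part. The last two produce parity automata, so they cannot be improved to a single exponential on counter-free inputs. Their advantage over our construction, shared with~\cite{LTFVZ}, is a linear number of colors. Trading Rabin pairs for states by naming nodes after their position goes back to Schewe's history trees~\cite{Schewe}, whose number is optimal for general NBAs~\cite{CZ}.

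The factorial lower bounds of~\cite{Loding,EKRS} concern Rabin, Streett or parity acceptance. Yan's bound~\cite{Yan} covers Muller acceptance, but it is a bound on the complementation of general NBAs, and elevator automata have single-exponential complements~\cite{HLS,HLLST}. Our descent through nested closed sets of states follows the pattern of the proofs in~\cite{Loding,CCF}. Here it is applied to the position of a run, and it assumes nothing about the acceptance formula.

Pivot forests resemble individualization and refinement in graph isomorphism testing~\cite{MP}, and the blocks adapt the breakpoints of Miyano and Hayashi~\cite{MH}. The separation argument in our count is the disambiguation method of Alon et al.~\cite{AHHM}, and heavy paths are due to Sleator and Tarjan~\cite{ST}. Theorem~\ref{thm:class} has a counterpart in permutation group theory, in the line of work begun by Babai, Cameron and P\'alfy~\cite{BCP}: a group of degree $n$ without alternating composition factors of degree above $d\ge4$ has order at most $d^{n-1}$~\cite{Maroti}. We do not use this result. A bound on the orders of the groups is not itself a bound on the cost, since in Corollary~\ref{cor:lower} groups of order at most $d!$ force $(d!)^{m/d}$ states when $d$ divides $m$. For finite words, Baburin and Cotterell~\cite{BC} relate the cost of the subset construction to transition monoids.

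\section{Conclusion and Future Work}

We determined, up to a constant in the base, the worst-case number of states needed to determinize elevator automata of a given symmetric degree into Rabin or Emerson-Lei automata. The cost is single exponential as soon as one finite group is excluded from the DACs.

Several questions remain. For counter-free DACs the optimal base lies between $4$ and $9$. We do not know whether $2^{O(n)}$ states can be achieved for them with polynomially many Rabin pairs. Our bounds match for classes of automata, and it is open whether $\lambda(\emptyset)$ gives the cost of each individual $\T_D$ up to a factor $2^{O(|D|)}$. Finally, we have not implemented the construction, and its behavior on benchmarks remains to be measured.

\appendix

\section{Proofs of the Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:dac}}\label{app:lemma}

\subsubsection*{The successor is well defined.}
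For a nonempty tuple $x$, let $x^-$ be $x$ without its last entry. We show that every call $\update(x,C,N)$ in step $\ell$ satisfies the following invariant: $x=\anc(p)\cdot a$ for all $p\in N$, and $C$ is the set of all $q\in S_{\ell+1}\cap D$ outside $x$ with $x^-q\approx x$. For $x=\varepsilon$ the last condition is omitted, so the invariant holds in the first call.

Assume the invariant for some call. If $q_0\in C$ and $xq\approx xq_0$, then $x^-q\approx x^-q_0$ by (T1). So an $x$-class of $C$ of type $\tau$ consists of \emph{all} $q\in S_{\ell+1}\cap D$ for which $xq$ is a tuple of type $\tau$.

Let $p\in N$ be intact and $q\in O(p)$. By (T1), $x\,(q\cdot a)$ is a tuple equivalent to $\anc(p)\,q$, so it has type $\nm(p)$. If $x\ne\varepsilon$, then $q$ is in the subtree of the parent of $p$, and therefore
\[
x^-(q\cdot a)\approx\anc(p)^-q\approx\anc(p)\approx x .
\]
Hence $q\cdot a\in C$. Thus $C$ has a class $K$ of type $\nm(p)$, and $O(p)\cdot a\subseteq K$. It follows that case~3 applies to $p$, that $p\cdot a\in K$, and that the recursive call satisfies the invariant.

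The marked children of an intact node are intact by (T1). If $p$ is kept, they are therefore kept too, and their images are exactly the marked children of $p\cdot a$. By induction on the height, the block of $p\cdot a$ is $O(p)\cdot a$. Together with cases~1 and~2, this gives two facts about every call that is made.
\begin{description}
\item[(U1)] Every intact node of $N$ is kept.
\item[(U2)] If $p\in N$ and $K$ is a class of type $\nm(p)$, then the block of the new root for $K$ is $(O(p)\cdot a)\cap K$ if this set is nonempty, and $K$ otherwise.
\end{description}

\subsubsection*{Statement (1): correctness.}
Suppose that $\bad_\tau$ occurs finitely often and $\good_\tau$ infinitely often. For all large $\ell$, the forest $\Phi_\ell$ has a unique node $p_\ell$ named $\tau$, and it is kept. Hence $p_{\ell+1}=p_\ell\cdot w[\ell]$, and infinitely many of these transitions are accepting. Since $p_\ell\in S_\ell$, this sequence is the tail of an accepting run on $w$.

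Conversely, let $\rho$ be an accepting run that eventually stays in $D$. Consider sequences $(x_\ell)$ of tuples of a fixed length such that, for all large $\ell$:
\begin{enumerate}
\item[(a)] $x_\ell$ is a path from a root of $\Phi_\ell$, all its nodes are kept, and $x_{\ell+1}=x_\ell\cdot w[\ell]$;
\item[(b)] $\rho[\ell]$ is a proper descendant of every node of $x_\ell$.
\end{enumerate}
The sequence of empty tuples qualifies. Choose one of maximal tuple length. By (T2), the type of $x_\ell\,\rho[\ell]$ is eventually a constant $\tau$. Let $p_\ell$ be the node following $x_\ell$ on the path from the root to $\rho[\ell]$. For large $\ell$, it has name $\tau$. Write $K_\ell$ and $O_\ell$ for its subtree and its block.

By (a), step $\ell$ makes a call $\update(x_{\ell+1},C,N)$ with $p_\ell\in N$, and $p_{\ell+1}$ is the root created there for type $\tau$. By (U2),
\begin{equation}\label{eq:block}
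O_{\ell+1}=(O_\ell\cdot w[\ell])\cap K_{\ell+1}
\end{equation}
unless the right-hand side is empty, in which case $O_{\ell+1}=K_{\ell+1}$. After one such exception the block contains the state of $\rho$. It then does so forever, because $\rho[\ell]\in K_\ell$ for all large $\ell$. So \eqref{eq:block} holds for all large $\ell$.

Consequently $|O_\ell|$ is eventually nonincreasing, and hence eventually constant. From then on, $w[\ell]$ maps $O_\ell$ bijectively onto $O_{\ell+1}$. Choose enumerations $o_\ell$ of $O_\ell$ with $o_{\ell+1}=o_\ell\cdot w[\ell]$. By (T2) applied to $x_\ell\,o_\ell$, the node $p_\ell$ is eventually always intact, and so it is kept by (U1). Thus $(x_\ell\,p_\ell)$ satisfies (a). By maximality it fails (b), so $p_\ell=\rho[\ell]$ for arbitrarily large $\ell$. As $D$ is deterministic, this equality holds for all large $\ell$. Hence $\bad_\tau$ occurs finitely often and $\good_\tau$ infinitely often.

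\subsubsection*{Statement (2): complexity.}
Put $v=d+1$. A pair $(A,K)$ of disjoint subsets of $D$ is \emph{homogeneous} if $xq\approx xq'$ for all $q,q'\in K$, where $x$ enumerates $A$. By (T1), this does not depend on $x$ and is preserved when $A$ or $K$ shrinks. The proper ancestors and the subtree of any node of a pivot forest form a homogeneous pair. A family $H$ of pairs \emph{shatters} a set $X$ if for every $B\subseteq X$ some $(A,K)\in H$ satisfies $B\subseteq A$ and $X\setminus B\subseteq K$.

\paragraph{Step 1: a set shattered by homogeneous pairs has at most $v$ elements.}
Otherwise some set $X$ with exactly $d+2$ elements is shattered, and then $(B,X\setminus B)$ is homogeneous for every $B\subseteq X$. Taking $|B|=d$ shows that two $(d+1)$-tuples over $X$ that differ in one position are equivalent. Using the one spare element of $X$, three such changes exchange any two entries of a tuple. So all orderings of a $(d+1)$-subset of $X$ are equivalent. Every permutation of this subset is then induced by a word, which contradicts the definition of $d$.

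\paragraph{Step 2: separators.}
Let $U\subseteq D$ and let $t\ge\max\{|U|,v\}$ be an integer. We claim that there is a family $\mathcal{Y}(U)$ of at most $2^{v\log^2(et/v)}$ subsets of $U$ with the following property: for every homogeneous pair $(A,K)$ of subsets of $U$, some $Y\in\mathcal{Y}(U)$ contains $A$ and is disjoint from $K$. The argument is that of~\cite{AHHM}, and we include it to obtain this form of the bound.

For a family $H$ of homogeneous pairs in $U$, let $\sigma(H)$ be the number of sets it shatters. For $q\in U$, let $H^{q,1}$ consist of the pairs in $H$ with $q$ in the first set, and $H^{q,0}$ of those with $q$ in the second. Neither family shatters a set containing $q$. A set shattered by one of them is shattered by $H$, and if both shatter $X$, then $H$ also shatters $X\cup\{q\}$. Hence
\[
\sigma(H)\ge\sigma(H^{q,0})+\sigma(H^{q,1}).
\]

Given $(A,K)$, start with the family $H$ of all homogeneous pairs in $U$, and scan $U$ in increasing order. At $q$, let $b\in\{0,1\}$ maximize $\sigma(H^{q,b})$, with ties resolved as $0$. If $(A,K)\in H^{q,1-b}$, call $q$ a \emph{mistake}, output $1-b$, and replace $H$ by $H^{q,1-b}$. Otherwise output $b$. The set $Y$ of states with output $1$ contains $A$ and avoids $K$. It is determined by the set of mistakes, from which the scan can be replayed.

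Initially $\sigma(H)\le\sum_{i\le v}\binom ti\le(et/v)^v$ by Step~1. Each mistake at least halves $\sigma(H)$. The family $H$ always contains $(A,K)$, so it always shatters the empty set. There are therefore at most $\mu=v\log(et/v)$ mistakes. Since $\mu\ge v$, the number of possible sets $Y$ is at most
\[
\sum_{i\le\mu}\binom ti\le(t/v)^\mu\sum_i\binom ti(v/t)^i\le(t/v)^\mu e^v\le(et/v)^\mu=2^{v\log^2(et/v)} .
\]

\paragraph{Step 3: decomposing a shape.}
Fix $S\subseteq D$ with $|S|=s$, and fix a total order on types. Ordering roots and siblings by their names gives each pivot forest on $S$ a \emph{shape}, which is an unlabelled ordered forest. There are $\Cat(s)\le4^s$ shapes. Fix one, and call its nodes \emph{positions}. A pivot forest of this shape labels the positions with states, and $\lab(I)$ denotes the set of labels of a set $I$ of positions. Splitting into classes and sorting them by type, from the roots downwards, shows:
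\begin{description}
\item[$(*)$] The labels of the proper ancestors of a position determine the set of labels in its subtree.
\end{description}

For each non-leaf position choose a \emph{heavy} child with a largest subtree, and call the other children \emph{light}. The edges to heavy children partition the positions into \emph{heavy paths}. A \emph{segment} is a set $I$ of consecutive positions on a heavy path. Its \emph{territory} $\ter(I)$ consists of $I$ and the subtrees of all light children of positions in $I$. Its \emph{weight} is $\wt(I)=|\ter(I)|$. Disjoint segments of one path have disjoint territories.

Call $I$ \emph{large} if $\wt(I)>2^8v$. A large segment has a position $c$ such that the parts $I^\uparrow$ strictly above $c$ and $I^\downarrow$ strictly below $c$ both have weight at most $\wt(I)/2$: take the first position at which the accumulated weight exceeds $\wt(I)/2$. Starting from the whole heavy paths, split every large segment into $I^\uparrow$ and $I^\downarrow$, and continue recursively. Let $\mathcal{J}$ be the set of large segments that arise. It depends only on the shape.

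\paragraph{Step 4: counting the labellings.}
Let $\gamma(t)=t\cdot2^{v\log^2(et/v)}$, and let $I$ be a nonempty segment that arises in Step~3. Fix the labels of the proper ancestors of its top position, and fix a set $U$. Consider the pivot forests on $S$ of our shape that have these labels and satisfy
\begin{equation}\label{eq:sandwich}
\lab(I)\subseteq U\subseteq\lab(\ter(I)).
\end{equation}
We claim that they give at most
\[
(2^8v)^{|I|}\prod_{J\in\mathcal{J},\ J\subseteq I}\gamma(\wt(J))
\]
different labellings of $I$. We may assume that such a forest exists, so $|U|\le\wt(I)$. If $I$ is not large, the bound $|U|^{|I|}$ suffices.

Let $I$ be large and split at $c$. In a forest under consideration, let $K$ be the label set of the subtree of $c$. The pair $(\lab(I^\uparrow),K\cap U)$ is homogeneous. By Step~2 with $t=\wt(I)$, some $Y\in\mathcal{Y}(U)$ satisfies
\[
\lab(I^\uparrow)\subseteq Y\subseteq U\setminus K\subseteq\lab(\ter(I^\uparrow)).
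\]
Specify $Y$, and apply the induction hypothesis to $I^\uparrow$ and $Y$. Next specify the label of $c$, in at most $\wt(I)$ ways. By $(*)$, the label set $K'$ of the subtree at the top of $I^\downarrow$ is now determined. The set $U\cap K'$ satisfies \eqref{eq:sandwich} for $I^\downarrow$, so the induction hypothesis applies again. Empty parts are skipped. The choices of $Y$ and of the label of $c$ contribute a factor of at most $\gamma(\wt(I))$, which proves the claim.

Now label the heavy paths from the top down. For each path, $(*)$ provides the label set of its territory, which serves as $U$. The number of pivot forests on $S$ of our shape is therefore at most
\begin{equation}\label{eq:count}
(2^8v)^s\prod_{J\in\mathcal{J}}\gamma(\wt(J)).
\end{equation}

\paragraph{Step 5: few segments at each scale.}
For $y>0$, we claim that every position lies in the territories of at most two segments of $\mathcal{J}$ with weight in $(y,2y]$. On one heavy path, the segments of $\mathcal{J}$ whose territory contains the position are nested, and their weights at least halve at each step. So each path contributes at most one.

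Suppose that three paths contribute segments $J_1,J_2,J_3$. The tops $h_1,h_2,h_3$ of these paths lie on the branch from the root to our position, say in this order. The position and $h_2$ lie in the same light subtree hanging from the first path, and this subtree is part of $\ter(J_1)$. So the subtree of $h_2$ has at most $2y$ positions. Since $h_3$ is a light child of a position in that subtree, the subtree of $h_3$ has at most $y$ positions. This contradicts $\wt(J_3)>y$.

Hence at most $2s/y$ segments of $\mathcal{J}$ have weight in $(y,2y]$. For $y=2^kv$ and $t\in(y,2y]$, we have
\[
\log\gamma(t)\le(k+1+\log v)+v(k+2.45)^2\le v(k+3)^2 .
\]
It follows that
\[
\sum_{J\in\mathcal{J}}\log\gamma(\wt(J))\le s\sum_{k\ge8}2^{1-k}(k+3)^2=\frac{292}{128}\,s\le3s .
\]
By \eqref{eq:count}, there are at most $4^s(2^8v)^s8^s=(2^{13}v)^s$ pivot forests on $S$. Each has at most $2^s$ markings. Summing over $S\subseteq D$ gives at most $(1+2^{14}v)^m\le(2^{16}d)^m$ marked forests.

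The path from a root to a node is itself a pivot forest on the states it contains, and it determines the name of that node. So there are no more names than marked forests.

\subsubsection*{Statement (2): the case $d=1$.}
For $p\ne q$ the types $[pq]$ and $[qp]$ differ. Using the total order on types, define a tournament on $D$ by $p\to q$ if $[pq]<[qp]$. We show by induction on $|C|$ that there are at most $\Cat(|C|)$ pivot forests on $C$ over any tuple $x$. Since $\Cat(i)\Cat(j)\le\Cat(i+j)$, we may assume that $C$ is a single $x$-class, of size $k$.

Let $o_p$ be the number of out-neighbors of $p$ in $C$. By (T1), each $xp$-class consists only of out-neighbors or only of in-neighbors of $p$. So at most $\varphi(o_p)$ trees have root $p$, where $\varphi(i)=\Cat(i)\Cat(k-1-i)$. The ratio $\Cat(i+1)/\Cat(i)=(4i+2)/(i+2)$ is increasing, so $\varphi$ is log-convex and hence convex.

Any $j$ vertices of a tournament have total out-degree at least $\binom j2$, with equality for the set of all vertices. Thus $(o_p)_{p\in C}$ is majorized by $(0,1,\dots,k-1)$, and Karamata's inequality gives
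\[
\sum_{p\in C}\varphi(o_p)\le\sum_{i=0}^{k-1}\varphi(i)=\Cat(k).
\]
The number of marked forests is therefore at most $\sum_s\binom ms2^s4^s=9^m$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

\subsubsection*{Statements (1) and (2): correctness and size.}
Every run eventually stays in one SCC, which is an IWC or a DAC. Proposition~\ref{prop:iwc} and Lemma~\ref{lem:dac}(1) thus give equivalence. Multiplying the numbers of local states and adding the numbers of pairs gives (2).

\subsubsection*{Statement (3): running time.}
Each transition needs polynomially many computations of types, and only the names in reachable forests need pairs. So it suffices to list the members of a type $[x]$ within the stated time. Let $X$ be the set of entries of $x$, in a DAC with $m$ states.

A tuple $y=x\cdot u$ belongs to $[x]$ exactly when some word $u'$ maps its set of entries onto $X$. Indeed, $uu'$ then permutes $X$, and a power of $uu'$ fixes $x$. This condition can be precomputed in the graph of the $2^m$ subsets. So $[x]$ can be listed by a search from $x$ that never leaves $[x]$.

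For a fixed set of entries, one such word $u'$ maps the members of $[x]$ with that set injectively to tuples of the form $x\cdot g$ with $g\in G(X)$. Hence $|[x]|\le2^m|G(X)|$. The group $G(X)$ preserves the types of tuples over $X$, so it acts on the pivot forests on $X$ and preserves names. The action is free because the nodes of a forest have different names. Thus $|G(X)|\le(2^{16}d)^m$ by Lemma~\ref{lem:dac}(2). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The language $L$ of $\T_D$ consists of the words with a suffix on which some state of $D$ has an infinite run with infinitely many accepting transitions. It is nonempty, and membership does not depend on finite prefixes. Let $\B$ be a DELA for $L$. Then $\B$ accepts $L$ from every reachable state, and all transitions from such states are defined.

For $T\subseteq D$, let $M_T$ be the monoid of words $u$ such that every $q\in T$ satisfies $q\cdot u=q$ and takes no accepting transition on $u$. We prove by downward induction on $T$:
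\begin{quote}
Every nonempty set $Z$ of reachable states of $\B$ that is closed under $M_T$ has at least $\lambda(T)$ elements.
\end{quote}
The theorem is the case $T=\emptyset$, and the case $T=D$ is trivial.

Let $K$ be a class over $T$. Form a graph on $Z\times K$ with an edge labelled $u$ from $(z,p)$ to $(z\cdot u,p\cdot u)$ whenever $u\in M_T$ and $p\cdot u\in K$. Choose an SCC $C$ of this graph that no edge leaves, and put $Z_p=\{z:(z,p)\in C\}$ for $p\in K$.

Any state of $K$ can be moved to any other by a word over the original alphabet that fixes $T$ pointwise, and such a word belongs to $M_T$. So every $Z_p$ is nonempty. It is also closed under $M_{T\cup\{p\}}$, and hence $|Z_p|\ge\lambda(T\cup\{p\})$. It remains to show that the sets $Z_p$ are disjoint.

Suppose that $z\in Z_p\cap Z_{p'}$ with $p\ne p'$. Let $E$ be the finite set of transitions of $\B$ that are used when following edges of $C$. For $r\in\{p,p'\}$, construct a closed walk in $C$ from $(z,r)$ as follows. First read $\kl_q$ for every $q\notin T\cup\{r\}$, and then read $\gl_r$. These letters belong to $M_T$ and fix $r$, so they label edges of $C$. Then, using strong connectivity, continue until every transition of $E$ has been used, and return to $(z,r)$.

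Let $u_r$ be the word read on this walk. It belongs to $M_T$, it fixes $r$, and it labels a loop of $\B$ at $z$ whose set of transitions is exactly $E$. Therefore $u_p^\omega\in L$ if and only if $(u_pu_{p'})^\omega\in L$.

The first word is in $L$, because the run from $p$ takes $(p,\gl_p,p)$ in every period. For the second word, consider a run that is at $q\in D$ at the start of some period.
\begin{itemize}
\item If $q\in T$, it takes no further accepting transition.
\item If $q\notin T\cup\{p\}$, it dies on $\kl_q$ at the beginning of $u_p$.
\item If $q=p$, it returns to $p$ and dies on $\kl_p$ at the beginning of $u_{p'}$.
\end{itemize}
So the second word is not in $L$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

\subsubsection*{Statement (1): the line.}
The classes over $T$ in $L_m$ are the maximal intervals of $\{1,\dots,m\}\setminus T$. By downward induction and the Catalan recurrence, $\lambda(T)$ is the product of $\Cat(|K|)$ over these intervals $K$. Hence $\lambda(\emptyset)=\Cat(m)$.

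\subsubsection*{Statement (2): products of factorials.}
Let $D$ be the disjoint union of sets $R_1,\dots,R_r$ with $|R_i|=m_i$. For each $i$ and each transposition of $R_i$, introduce a letter of \emph{level} $i$. It acts on $R_i$ as that transposition, fixes $R_1,\dots,R_{i-1}$ pointwise, and is undefined on $R_{i+1},\dots,R_r$. The DACs of $\T_D$ are the sets $R_i$. To obtain a single DAC, add for each $p\in D$ a \emph{constant} letter that maps all of $D$ to $p$. The following arguments apply to both versions.

Let $X\subseteq D$ with $|X|\ge2$, and let $i$ be largest with $X\cap R_i\ne\emptyset$. A word that permutes $X$ contains no constant letter, and hence no letter of level below $i$. It therefore fixes $X\setminus R_i$ pointwise. So $G(X)$ embeds in $\Sym_d$.

If $T=R_1\cup\dots\cup R_{i-1}\cup T'$ with $T'\subsetneq R_i$, the letters of level $i$ show that $R_i\setminus T'$ lies in one class over $T$. Hence $\lambda(T)\ge\sum_{p\in R_i\setminus T'}\lambda(T\cup\{p\})$. Induction gives $\lambda(\emptyset)\ge\prod_i m_i!$. \qed

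\subsection{Proof of Theorem~\ref{thm:class}}

Put $m=n-1$. All upper bounds below are for DRAs, and all lower bounds are for DELAs and semi-deterministic inputs with one DAC. This covers every variant in the statement.

Statement (1) is Corollary~\ref{cor:lower}(2) with $r=1$.

For statement (2), let $H\notin\cH$ be a finite group. It embeds in $\Sym_k$ for all $k\ge|H|$, while $\Sym_1\in\cH$. So $d$ exists. A DAC with all groups in $\cH$ has symmetric degree at most $d$, and Theorem~\ref{thm:upper} gives the upper bounds. The groups of $L_m$ are trivial, so Corollary~\ref{cor:lower}(1) gives the bound $\Cat(n-1)$.

Finally, since $m\ge d$, we can divide $m$ into $r=\lceil m/d\rceil$ parts $m_i$ that are as equal as possible, and these satisfy $d/2\le m_i\le d$. Indeed, $m=d$ if $r=1$, and $m/r\ge((r-1)d+1)/r\ge(d+1)/2$ if $r\ge2$. The automaton of Corollary~\ref{cor:lower}(2) then has all groups in $\cH$. Using $k!\ge(k/e)^k$ and $d\le2^n$, it requires at least
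\[
\prod_i m_i!\ \ge\ \Big(\frac d{2e}\Big)^{n-1}\ \ge\ \Big(\frac d{4e}\Big)^n\ \ge\ \Big(\frac d{11}\Big)^n
\]
states. \qed

\subsection{Proof of Theorem~\ref{thm:nac}}

The states are $\iota$ and those of $N=\{p_1,\dots,p_k,q_1,\dots,q_k\}$. On every letter, $\iota$ has a loop and a transition to every $p_h$. The letters and the transitions inside $N$ are as follows.
\begin{itemize}
\item For $\pi\in\Sym_k$, the letter $\alpha_\pi$ has transitions $p_h\to p_h$ and $p_h\to q_{\pi(h)}$ for all $h$.
\item For $1\le i,j\le k$, the letter $\beta_{i,j}$ has transitions $p_h\to p_h$ for $h<i$, and the transition $q_j\to p_i$.
\end{itemize}
Only the transitions $q_j\to p_i$ are accepting. The set $N$ is a NAC, and each of its states has at most one predecessor in $N$ on each letter.

\subsubsection*{Counter-freeness.}
The state $\iota$ has a loop on every word. For a nonempty word $u$, let $f_u$ be the partial map that sends a state of $N$ to its $u$-predecessor in $N$. We must show that the periodic points of $f_u$ are fixed points. If $u$ has only $\alpha$-letters, then $f_u$ takes its values among the $p_h$ and fixes them, so this holds.

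Otherwise write $u=u_1\beta_{i,j}u_2$, with $i$ minimal among the $\beta$-letters of $u$. Each of $p_1,\dots,p_{i-1}$ is its own predecessor on every letter of $u$. The backward path from any other periodic point therefore never meets these states, so it crosses the displayed letter from $p_i$ to $q_j$. Thus $f_u$ sends all other periodic points to $f_{u_1}(q_j)$. Since $f_u$ permutes them, there is at most one, and it is fixed.

\subsubsection*{The lower bound.}
The language $L$ of the automaton is nonempty, and membership does not depend on finite prefixes. Let $\B$ be a DELA for $L$, and let $Z_0$ be its set of reachable states. Call $\alpha_\pi\beta_{h,\pi(h)}$ a \emph{matched factor of index $h$}. It leads from $p_j$ exactly to $p_j$ if $j\le h$, and nowhere if $j>h$.

For $i=1,\dots,k$, consider the graph on $Z_{i-1}$ whose edges are given by the matched factors of index at least $i$. Let $Z_i$ be an SCC of this graph that no edge leaves. Fix $z\in Z_k$. We show that the $k!$ states $z\cdot\alpha_\pi$ are distinct.

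Suppose that $z\cdot\alpha_\pi=z\cdot\alpha_{\pi'}$ and $\pi(i)\ne\pi'(i)$. Let $E$ be the set of transitions of $\B$ used by matched factors of index at least $i$ from states of $Z_i$. Since $z\in Z_i$, there is a concatenation $u$ of such factors for which $y=\alpha_\pi\beta_{i,\pi(i)}u$ labels a loop at $z$ that uses exactly $E$.

The word $y'=\alpha_{\pi'}\beta_{i,\pi(i)}u$ also labels a loop at $z$. Its first transition is in $E$, because it begins the matched factor $\alpha_{\pi'}\beta_{i,\pi'(i)}$. Its other transitions are those of $y$. Hence $y^\omega\in L$ if and only if $(yy')^\omega\in L$.

The word $y^\omega$ is accepted by a run that is at $p_i$ between consecutive factors. In $(yy')^\omega$, the unmatched factor $\alpha_{\pi'}\beta_{i,\pi(i)}$ leads from $p_j$ to $p_j$ for $j<i$, and from one state different from $p_i$ to $p_i$. It has no other paths in $N$. Consider a run that is at some $p_j$ with $j\ge i$ between two factors. If it survives the next unmatched factor, it is then at $p_i$, and it dies in the following unmatched factor. Every accepting transition on this word ends a factor in some $p_j$ with $j\ge i$. So no infinite run takes an accepting transition, and $(yy')^\omega\notin L$, a contradiction. \qed

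\end{document}
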